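# Linear speedup on unit-weight task trees: a square-root threshold for memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much shared memory is needed to process a tree of tasks on $p$ processors in nearly optimal time. We work in the Pebble Game model, where all tasks and files have unit weight and nothing is recomputed. Let $S$ be the optimal sequential memory of the tree.

We give a randomized algorithm, running in expected polynomial time, whose makespan is at most $2+\varepsilon$ times the optimum and whose peak memory is $O(p+S\sqrt p)$, for any fixed $\varepsilon>0$. A constant number of files per processor is therefore enough whenever $S\le\sqrt p$.

We also show that the exponent $1/2$ is optimal. For each $\varepsilon\in(0,1/2)$ there is a $\delta>0$ with the following property. For all large $p$, some binary tree with $S\le p^{1/2+\varepsilon}$ needs at least $p^{\delta}$ times its optimal makespan when the memory is limited to $p^{1+\delta}$.

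## 1 Introduction

A parallel execution of a task graph usually keeps more intermediate results alive than a sequential one. When these results are large, memory may be what limits the speedup. Marchal, Sinnen and Vivien [1] formalized this conflict for in-trees, such as those of sparse matrix factorization, processed by $p$ processors that share one memory. They proved that no algorithm approximates both the makespan and the peak memory within constant factors. This holds even in their *Pebble Game model*, where every task takes one time unit and produces one file of unit size.

Their proof bounds the average memory usage. In essence, $p$ busy processors hold at least $p$ files, whereas the optimal sequential memory $S$ may be much smaller than $p$. This obstacle is mild, because one expects to pay a constant amount of memory per processor. It leaves the following question. *Once each processor is granted a constant number of files, is there any conflict left between memory and makespan?* In other words, is a memory of $O(p+S)$ enough to approximate the optimal makespan?

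We show that the answer changes when $S$ is about $\sqrt p$, although $S$ is negligible compared to $p$ on both sides of this threshold. Our contributions, all in the Pebble Game model, are:

- Binary trees on which the known lower bounds on the makespan (critical path, total work, and average memory) are all off by a polynomial factor, even when the memory is far larger than $S$ (Theorem 1).
- The proof that no constant-factor approximation of the makespan can guarantee a memory of $O(p+Sp^{\gamma})$ with $\gamma<1/2$, or of $O(p+S^{c})$ with $c<2$ (Theorem 2).
- A randomized $(2+\varepsilon)$-approximation of the makespan with peak memory $O(p+S\sqrt p)$, and hence $O(p+S^2)$, for fixed $\varepsilon$ and trees of arbitrary degree (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the notation. The lower bounds are proved in Section 4, and the algorithm is presented and analyzed in Section 5.

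## 2 Background and Related Work

### 2.1 Task trees with limited memory

The closest work is [1] and its extended version by Eyraud-Dubois, Marchal, Sinnen and Vivien [2]. The heuristic ParSubtrees of [1] uses a memory of at most $(p+1)S$, but may be $p$ times slower than the optimum. The list heuristics of [1] are 2-approximations of the makespan with unbounded memory ratio.

In [2], the average-memory argument becomes the inequality $M\cdot C_{\max}\ge 2n-1$, for a schedule of $n$ unit tasks with peak memory $M$. It is used there to show that the product of the two approximation ratios is $\Omega(p/\log p)$, on trees with $S=O(\log p)$. The same paper shows that *exactly* optimal makespans may require a memory ratio approaching $p-1$. None of these results excludes a constant-factor makespan with memory $O(p+S)$. Later work gives heuristics that respect a given memory limit, for trees [3] and for general graphs [4].

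### 2.2 Space-efficient multithreading

For a computation of work $n$ and depth $h$, two classical schedulers achieve a makespan of $O(n/p+h)$ with bounded space. Blumofe and Leiserson [5] use $p$ times the sequential space, for strict computations. Blelloch, Gibbons and Matias [6] use the sequential space plus $O(ph)$.

In our notation these bounds are $O(pS)$ and $S+O(ph)$, and we know of no better ones for the Pebble Game model. Theorem 3 improves the first by a factor of order $\min(S,\sqrt p)$. For bounded degree, where $S=O(h)$, it improves the second by at least as much.

Pietracaprina et al. [7] explore a tree with constant space per processor. In their model a node can be reached again from its children, so pending nodes need not be stored.

### 2.3 Pebble games and proof techniques

Sethi and Ullman [8] solved the sequential problem on unit-weight trees, and Lemma 1 below is their argument. See [9] for recent sequential results, and [10] for a parallel game with recomputation on complete binary trees.

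We borrow several standard ideas. Splitting a wide step among $p$ processors is due to Brent [12]. Random delays are used against congestion by Leighton, Maggs and Rao [13]. Our lower bound uses Doob's maximal inequality [14], and selects indices as in the lemma of Pliss [15].

## 3 Model and objectives

### 3.1 Application model

The application is an in-tree with $n$ nodes. Its height $h$ is the number of nodes on a longest leaf-to-root path. Each node is processed once, in one time unit, after its children. Its file occupies one memory unit from the start of the node until the end of its parent (until its own end, for the root).

Rounding all starting times down to integers preserves feasibility and increases neither objective. A schedule is thus a sequence of unit *steps*. As observed in [1], time can be reversed, and **we do so throughout the paper**.

A schedule therefore gives each node $v$ a step $\sigma(v)$, with $\sigma(\mathit{parent}(v))<\sigma(v)$. Node $v$ *occupies* the steps from $\sigma(\mathit{parent}(v))$ to $\sigma(v)$, inclusive. The root occupies its own step.

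### 3.2 Platform model and objectives

On $p$ processors, each step processes at most $p$ nodes. The two objectives are:

- **Makespan.** This is the number $C_{\max}$ of steps. Its optimum satisfies $\max(h,n/p)\le C^*_{\max}\le h+n/p$ [11].
- **Memory.** The memory $\mathrm{mem}(u)$ of a step $u$ is the number of nodes that occupy it, and the peak memory is its maximum. The smallest possible peak memory is denoted by $S$ (it is called $M_{seq}$ in [1]).

*Splitting* a step means distributing its nodes over several consecutive steps. This never increases the peak memory, since a node that occupies a new step occupied the old one.

A forest is *ordered* if its roots are ordered, and so are the children of each node. Let $a(v)$ be the total number of later siblings of $v$ and of its ancestors, where roots do not count as siblings. The *rank* of the forest is $1+\max_v a(v)$.

**Lemma 1.** *(i) Processing an ordered forest of rank $\rho$ sequentially in preorder uses a memory of at most $\rho+1$. (ii) Every tree can be ordered, in polynomial time, so that its rank is at most $S$.*

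*Proof.* (i) The step of $v$ is occupied by $v$, its children, and $a(v)$ other nodes. This is $1+a(v)$ nodes if $v$ is a leaf, and $2+a(c)$ nodes if $v$ has first child $c$.

(ii) Let $\rho(v)=1$ for a leaf. Otherwise let $\rho(v)=\max_i(\rho(c_i)+i-1)$, where $c_1,c_2,\dots$ are the children of $v$ by non-increasing $\rho$. Order them so that $c_i$ has $i-1$ later siblings. The rank is then $\rho(\mathit{root})$.

We show by induction that every schedule has a step occupied by at least $\rho(v)$ nodes of the subtree of $v$. Take such a step for each of $c_1,\dots,c_i$, and consider the earliest. The subtree of each child occupies an interval of steps that begins at $\sigma(v)$. Hence one of these $i$ subtrees contributes at least $\rho(c_i)$ nodes to this step, and each of the others contributes at least one. ∎

## 4 Lower bounds in the Pebble Game model

### 4.1 Makespan under a memory bound

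A schedule with peak memory $M$ has makespan at least $\max(h,n/p,n/M)$. We show that this bound can be far from the truth until $M$ is almost $S^2$.

**Theorem 1.** *For every integer $r\ge1$ there is a binary tree with $S\le 3r2^r+2$ and $n/h\ge4^r$ that has the following property. Let $0<\eta<1/2$ and $M\le 4^{(1-2\eta)r}$. On any number of processors, every schedule with peak memory at most $M$ satisfies*
$$C_{\max}\ \ge\ \frac{n}{6M}\,\exp\!\Big(\frac{\eta^4r}{4096}\Big).$$

Informally, the tree consists of paths of very different lengths, each of which feeds shorter paths. At a random step, the paths in progress resemble a nearly critical branching process with about $2^r$ generations. A typical individual of such a process belongs to a family of size about $4^r$. The schedule can avoid these large families only by making most of its paths wait.

*Proof.* Let $k=3r2^r$, $B=8^r$ and $L=((k+1)B)^r$. Let $\Lambda\ge 12\cdot16^rL$ be a power of two.

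**Scales and windows.** The integers $1,\dots,L$ are called *scales*. We group them into nested intervals called *windows*.

- A window of order $0$ is a single scale, which is also its only *entrance*.
- A window of order $i\in\{1,\dots,r\}$ consists of $k+1$ consecutive *rounds*, each made of $B$ windows of order $i-1$. The entrances of a round are the entrances of these $B$ windows. The entrances of the window are those of its first round.

A round of a window of order $i$ thus has $B^i$ entrances. Let $I_i(t)$ be the window of order $i$ that contains $t$, and let $y_i(t)$ be its last scale.

A scale is *regular* if it lies in the last round of no window. For regular $t$ and $1\le i\le r$, put $\pi(t,u)=(2B)^{-i}$ for each entrance $u$ of the round of $I_i(t)$ that follows the round of $t$. All other values of $\pi$ are zero. Define
$$q(t,y)=1-\sum_{u\le y}\pi(t,u).$$
This is non-increasing in $y$. For regular $t$ we have $q(t,y_i(t))=2^{-i}$ for $0\le i\le r$.

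**The tree.** A *path of scale $t$* has $\ell_t=\Lambda^{L+1-t}$ nodes, numbered from $0$ at its top. Start with a chain of $\Lambda$ nodes whose top is the root. Attach to each of them a path of scale $1$ and *generation* $1$.

Now take a path of scale $t$ and generation $g<k$, and a scale $u$ with $\pi(t,u)>0$. Attach a path of scale $u$ and generation $g+1$ to each node whose number is congruent to $u$ modulo $\ell_u/\pi(t,u)$.

This modulus is a multiple of $\Lambda$ and divides $\ell_t$. Since $\Lambda>L$, each node receives at most one path, so the tree is binary. The paths of scale $u$ attached to our path have $\pi(t,u)\ell_t$ nodes in total. Each generation therefore has $1-2^{-r}$ times as many nodes as the previous one.

The scale of a path of generation $g$ lies in one of the first $g$ rounds of each of its windows, so it is regular. Scales that are not regular contribute nothing to the sums over $t$ below. Let $n'=n-\Lambda\ge n/2$ be the number of nodes in paths.

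**Critical path and sequential memory.** We have $h\le\Lambda+\sum_t\ell_t\le3\ell_1$ and $n\ge\Lambda\ell_1$, so $n/h\ge4^r$. If each attached path is placed before its sibling, the rank is at most $k+1$. Lemma 1(i) then gives $S\le k+2$.

**A random step.** Fix a schedule with peak memory at most $M$, and pick one of its steps uniformly at random. A path is *open* from the step of its top node to the step of its bottom node. Let $N_t$ be the number of open paths of scale $t$, and let $X_t$ be the number of nodes of scale $t$ being processed. Every open path has a node that occupies the step, so
$$X_t\le N_t,\qquad \sum_tN_t\le M .$$
Put
$$P=\mathbb E\sum_tX_t=\frac{n'}{C_{\max}},\qquad \kappa=\ln\frac MP\ge0 .$$
Since $C_{\max}=e^\kappa n'/M$ and $2e<6$, it suffices to prove that
$$1+\kappa\ge\eta^4r/4096. \tag{1}$$
We may assume that $\kappa\le\eta r/2$, as (1) is otherwise clear.

Cut the sequence of steps just before the top node, and just after the bottom node, of every path of scale at most $y$. Let $\mathcal F_y$ be the resulting partition into intervals. These partitions become finer as $y$ grows, so
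$$s_t(y)=\mathbb E[X_t\mid\mathcal F_y]$$
is a martingale in $y$. The variable $N_t$ is $\mathcal F_t$-measurable, and hence $s_t(y)\le N_t$ for $y\ge t$.

**Conservation.** For $y\ge2$ let $e_y=s_y(y-1)-\sum_{t<y}\pi(t,y)s_t(y-1)$. We claim that
$$\sum_{y\ge2}\mathbb E|e_y|\le4^{-r}P. \tag{2}$$

Let $A$ be one of the at most $3n'/\ell_{y-1}$ intervals of $\mathcal F_{y-1}$. Let $\nu$ be the number of paths of scale $y$ attached to nodes processed in $A$. The number of nodes of scale $y$ processed in $A$ differs from $\nu\ell_y$ by at most $M\ell_y$. Indeed, at each end of $A$, at most $M$ unfinished paths are attached to processed nodes.

The same paths of scale less than $y$ are open throughout $A$, and there are at most $M$ of them. Each processes a segment of consecutive nodes during $A$. A segment of $x$ nodes, of scale $t$ and generation less than $k$, carries $x\pi(t,y)/\ell_y$ paths of scale $y$, up to an error of one. Hence, on $A$,
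$$|A|\cdot|e_y|\le2M\ell_y+\sum_t\pi(t,y)\,x_t(A),$$
where $x_t(A)$ counts the nodes of scale $t$ and generation $k$ processed in $A$. Summing over $A$ and $y$ gives at most
$$6MLn'/\Lambda+(1-2^{-r})^kn'\ \le\ \big(\tfrac12 4^{-r}+e^{-3r}\big)n'\ \le\ 4^{-r}n'.$$
Dividing by $C_{\max}$ proves (2).

**Increments over a window.** Let $Z(y)=\sum_{t\le y}q(t,y)s_t(y)$. Then $Z(0)=0$ and $0\le Z\le M$, and for $y\ge2$,
$$\mathbb E[Z(y)\mid\mathcal F_{y-1}]=Z(y-1)+e_y .$$
Also $Z(L)=2^{-r}\sum_ts_t(L)$, so $\mathbb E Z(L)^2\le4^{-r}MP$.

For a window $I=\{y'+1,\dots,y\}$ of order $i<r$, write $\Delta_IZ=Z(y)-Z(y')$, and define $\Delta_Is_t$ likewise. Sum the identity
$$(\Delta_IZ)^2=Z(y)^2-Z(y')^2-2Z(y')\Delta_IZ$$
over the windows of order $i$. By (2),
$$\sum_{I\text{ of order }i}\mathbb E(\Delta_IZ)^2\le3\cdot4^{-r}MP. \tag{3}$$

For $i\le j<r$, let $A_j(I)$ be the set of scales of $I_{j+1}(y)$ that precede $I_j(y)$. These sets partition $\{1,\dots,y'\}$. Write $\pi(t,I)=\sum_{u\in I}\pi(t,u)$. For regular $t\in A_j(I)$ we have
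$$q(t,y)\le2^{-j},\qquad \pi(t,I)\le B^j(2B)^{-j-1}\le2^{-i}/B.$$

Let $Y_I=\sum_{t\in I}s_t(y)$ and $D_I=2^i\sum_{t\le y'}\pi(t,I)s_t(y')$. Expanding $\Delta_IZ$ gives
$$Y_I=2^i\Delta_IZ+D_I-2^i\sum_{t\le y'}q(t,y)\,\Delta_Is_t .$$
With $U_I=2^i\Delta_IZ+D_I$ and $x^-=\max(0,-x)$, we obtain
$$Y_I\le|U_I|+R_I,\qquad\text{where }R_I=\sum_{j=i}^{r-1}2^{i-j}\sum_{t\in A_j(I)}(\Delta_Is_t)^- . \tag{4}$$

We have $0\le D_I\le M/B$. Moreover, the values $\pi(t,I)$ add up to at most $2^{-i}$ over the windows $I$ of order $i$ that come after $t$. Hence $\sum_I\mathbb ED_I\le P$, and so $\sum_I\mathbb ED_I^2\le 8^{-r}MP$. Together with (3), this gives
$$\sum_{I\text{ of order }i}\mathbb E\,U_I^2\le8\cdot4^{i-r}MP. \tag{5}$$

**The cost of waiting.** We now bound the fluctuations of the $s_t$ in terms of $\kappa$. Terms with $s_t=0$ are read as zero. Let $\varphi(x)=x\ln x$, and for $0\le j<r$ let
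$$H_j=\sum_t\mathbb E\big[\varphi(s_t(y_{j+1}(t)))-\varphi(s_t(y_j(t)))\big]\ \ge0 .$$
The sum of the $H_j$ telescopes. Using $s_t(L)\le N_t$ and then Jensen's inequality,
$$\sum_jH_j\le\sum_t\mathbb E\Big[s_t(t)\ln\frac{N_t}{s_t(t)}\Big]\le\kappa P. \tag{6}$$

Let
$$V_{I,j}=\sum_{t\in A_j(I)}\frac{\big((\Delta_Is_t)^-\big)^2}{s_t(y')}.$$
Since $\varphi''(x)=1/x$, we have $\varphi(x+d)-\varphi(x)-\varphi'(x)d\ge(d^-)^2/(2x)$. For fixed $t$ and $i\le j$, the windows $I$ of order $i$ with $t\in A_j(I)$ partition $\{y_j(t)+1,\dots,y_{j+1}(t)\}$. The martingale property therefore gives
$$\sum_{I\text{ of order }i}\mathbb EV_{I,j}\le2H_j\qquad(i\le j). \tag{7}$$

Next, consider a non-negative martingale with first value $x_0$, last value $x_1$ and maximum $x^*$. Condition on its initial state. Doob's inequality states that $u\Pr(x^*\ge u)\le\mathbb E[x_1\mathbf 1_{x^*\ge u}]$. Dividing by $u$ and integrating over $u>x_0$ gives $\mathbb Ex^*\le x_0+\mathbb E[x_1\ln(x^*/x_0)]$. As $x_1\ln(x^*/x_1)\le x^*/e$, it follows that
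$$\mathbb Ex^*\le2\,\mathbb E[x_0+\varphi(x_1)-\varphi(x_0)]. \tag{8}$$

Define the *size* of a window by $W_{\{t\}}=s_t(t)$ and, for $J$ of order $j+1$,
$$W_J=\sum_{t\in J}\ \max_{y_j(t)\le y\le y_{j+1}(t)}s_t(y)\ +\ \frac14\sum_{I\subset J\text{ of order }j}W_I .$$
By induction, $W_J\le\frac43\sum_{t\in J}N_t\le\frac43M$. By (8), the expectations of the first sum add up to at most $2P+2H_j$ over the windows of order $j+1$. With (6), we get
$$\sum_{I\text{ of order}<r}\mathbb EW_I\le\tfrac83(r+\kappa)P\le4rP. \tag{9}$$

**Dominant windows.** Let $\theta=4^{1-\eta}$. A window $I=\{y'+1,\dots,y\}$ of order $i<r$ is *dominant* at the chosen step if
$$M\le\theta^{r-i}W_I\qquad\text{and}\qquad\sum_{t\in A_j(I)}s_t(y')\le\theta^{j+1-i}W_I\quad\text{for }i\le j<r .$$
Let $\chi_I$ be the indicator of this event, which is $\mathcal F_y$-measurable. From now on, sums over $I$ range over all windows of order less than $r$.

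We first show that dominant windows are frequent. Fix a step and a scale $t$ with $X_t>0$, so that $s_t(t)>0$. Put
$$f(i)=\log_4\big(W_{I_i(t)}/\theta^i\big)\quad(i<r),\qquad f(r)=\log_4(M/\theta^r)\le-\eta r .$$
Then $f(i)-f(i+1)\le2$ for all $i<r$.

If $f(i)\ge f(j)$ for all $j>i$, then $I_i(t)$ is dominant. Indeed, the sum over $A_j(I_i(t))$ in the definition is at most $W_{I_{j+1}(t)}$, and also at most $M$. The function $i\mapsto\max_{j\ge i}f(j)$ drops only at such indices $i$, and each time by at most $2$. So the number of dominant windows containing $t$ is at least
$$\tfrac12\big(f(0)-f(r)\big)\ge\tfrac12\big(\eta r+\log_4s_t(t)\big).$$

Since $N_t\ge1$ whenever $s_t(t)>0$, (6) gives $\sum_t\mathbb E[X_t\ln(1/s_t(t))]\le\kappa P$. Therefore
$$\sum_I\mathbb E[\chi_IY_I]=\sum_t\mathbb E\Big[X_t\sum_{I\ni t}\chi_I\Big]\ge\frac{(\eta r-\kappa)P}{2}\ge\frac{\eta rP}{4}. \tag{10}$$

**Lower bound on the makespan.** Let $\Gamma=\sum_{d\ge0}2^{-\eta d}\le2/\eta$. The first condition of dominance and (5) give
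$$\sum_I\mathbb E[\chi_IU_I^2/W_I]\le8P\sum_{i<r}4^{-\eta(r-i)}\le8\Gamma P.$$
For a dominant window of order $i$, the second condition and the Cauchy–Schwarz inequality give
$$R_I\le2\sqrt{W_I}\sum_{j\ge i}2^{-\eta(j-i)}\sqrt{V_{I,j}},
\qquad\text{and so}\qquad
\frac{R_I^2}{W_I}\le4\Gamma\sum_{j\ge i}2^{-\eta(j-i)}V_{I,j}.$$
By (7) and (6), $\sum_I\mathbb E[\chi_IR_I^2/W_I]\le8\Gamma^2\kappa P$. With (4), we obtain
$$\sum_I\mathbb E[\chi_IY_I^2/W_I]\le16\Gamma^2(1+\kappa)P\le\frac{64(1+\kappa)P}{\eta^2}. \tag{11}$$
Finally, the Cauchy–Schwarz inequality combines (9), (10) and (11) into
$$\Big(\frac{\eta rP}{4}\Big)^2\le4rP\cdot\frac{64(1+\kappa)P}{\eta^2}.$$
This is (1). ∎

### 4.2 Approximating both objectives

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that the following holds for all sufficiently large $p$. There is a binary tree with $S\le p^{1/2+\varepsilon}$ on which every $p$-processor schedule with peak memory at most $p^{1+\delta}$ has makespan at least $p^\delta C^*_{\max}$.*

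*Proof.* Let $\eta=\varepsilon/4$ and $\delta=\eta^4/20000$. Take the tree of Theorem 1 for the smallest $r$ such that $p\le4^{(1-3\eta)r}$.

Since $(1-3\eta)(1/2+4\eta)\ge1/2+\eta$, we have $p^{1/2+\varepsilon}\ge4^{(1/2+\eta)(r-1)}\ge S$ for large $p$. Since $p\le4^r\le n/h$, we have $C^*_{\max}\le2n/p$.

The value $M=p^{1+\delta}$ is at most $4^{(1-2\eta)r}$, so Theorem 1 gives
$$\frac{C_{\max}}{C^*_{\max}}\ge\frac{\exp(\eta^4r/4096)}{12\,p^{\delta}}.$$
This exceeds $p^\delta$ for large $p$, because $p^{2\delta}\le\exp(\eta^4r/7000)$. ∎

Given $\gamma<1/2$ and $c<2$, a small enough $\varepsilon$ makes both $Sp^\gamma$ and $S^c$ at most $p$ on these trees. Hence a constant-factor approximation of the makespan can guarantee neither a memory of $O(p+Sp^\gamma)$ nor one of $O(p+S^c)$. This remains true if both guarantees are relaxed by a factor $p^{o(1)}$, and whatever the running time of the algorithm.

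## 5 Algorithms

We now show that the exponents $\gamma=1/2$ and $c=2$ can be reached.

**Theorem 3.** *Given any tree in the Pebble Game model, a number $p$ of processors, and $\varepsilon\in(0,1]$, a randomized algorithm computes in expected polynomial time a $p$-processor schedule with*
$$C_{\max}\le h+(1+\varepsilon)\frac np\le(2+\varepsilon)\,C^*_{\max}
\qquad\text{and peak memory}\qquad O\Big(\frac p\varepsilon+S\sqrt{\frac p\varepsilon}\Big).$$
*Both bounds hold on every run.*

The algorithm has a parameter $b$ of order $\sqrt{p/\varepsilon}$. It cuts the tree into about $S/b$ layers of rank at most $b$, and obtains a speedup of order $b^2$ in each layer with a memory of $O(b^2)$.

Layers are forests whose roots become available one after the other, so we need the following notion. A *stream schedule* of an ordered forest is a schedule with no limit on the number of nodes per step, in which each root also has a *release step*. A root is released no later than it is processed, and it occupies every step from its release to its processing. Release steps are non-decreasing in the order of the roots. When a step is split, its releases go to the first of the new steps.

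### 5.1 Algorithm RandomSlopes

We first find a schedule in which an average node is processed at a step of memory $O(b^2)$. A *strand* is a maximal downward path in which each node after the first is the last child of the previous one. The strands partition the nodes.

> **Algorithm 1: RandomSlopes$(G,b)$**
>
> 1. Identify the nodes of $G$ with $0,\dots,|G|-1$, in preorder.
> 2. Draw a *slope* for each strand and a *stretch* for each tree, independently and uniformly in $\{1+i/(3|G|):0\le i<3|G|\}$.
> 3. Let $\mathrm{lag}(w)=0$ if $w$ is a root. Otherwise let $\mathrm{lag}(w)$ be $\mathrm{lag}(\mathit{parent}(w))$ plus the slope of the strand of $w$.
> 4. For $w$ in the tree with root $o$ and stretch $\mu$, and for an integer $x$, let
> $$\tau(w,x)=\frac{o}{b^2}+\mu\Big(\frac{x-o}{b}+\mathrm{lag}(w)\Big).$$
> 5. Process $w$ at step $\sigma(w)=\lfloor\tau(w,w)\rfloor$. Release each root at its own step.

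**Lemma 2.** *Let $b$ be a positive integer. Let $G$ be a non-empty ordered forest of rank at most $b$, each of whose trees has at most $N$ nodes. RandomSlopes returns a stream schedule with at most $|G|/b^2+7N$ steps, and*
$$\mathbb E\sum_{v\in G}\mathrm{mem}(\sigma(v))\le750\,b^2|G|.$$

*Proof.* The value $\tau(w,w)$ grows by at least $1$ from a parent to a child. It increases along the roots, and it lies between $0$ and $|G|/b^2+6N$. This proves the first claim.

**Marks.** The *marks* of a non-root node $w$ are the pairs $(w,x)$ with $\mathit{parent}(w)<x\le w$. A root $w$ has the single mark $(w,w)$. The mark $(w,x)$ has *position* $x$ and *time* $\tau(w,x)$. Its *weight* is $1$ if $x=w$, and $1/b$ otherwise.

The marks at position $x$ are $(x,x)$ and $a(x)<b$ others, so their total weight is at most $2$. Two marks *collide* if their times differ by at most $9$.

Suppose that $w$ occupies step $\sigma(v)$. We claim that the marks of $w$ that collide with $(v,v)$ have total weight at least $1$. This is clear if $w$ is a root. Otherwise:

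- the first mark of $w$ comes at most $6$ after the time $\tau(z,z)$ of its parent $z$, hence before $\tau(v,v)+7$;
- the last mark of $w$ comes after $\tau(v,v)-1$;
- consecutive marks of $w$ are at most $2/b$ apart.

Take the first mark of $w$ that comes after $\tau(v,v)-1$, together with the next $b-1$ marks, or all remaining ones if there are fewer. These marks collide with $(v,v)$ and weigh at least $1$, which proves the claim.

Hence $\sum_v\mathrm{mem}(\sigma(v))$ is at most the sum, over ordered colliding pairs of marks, of the product of their weights. Fix a mark $(w,x)$. We show that the marks $(w',x')$ with $x'\ge x$ that collide with it have expected total weight at most $178b^2$. By symmetry, the whole sum then has expectation at most $2\cdot2|G|\cdot178b^2\le750b^2|G|$.

We use the following fact. For $0<d\le3|G|$, a slope or a stretch falls in a given interval of length $18/d$ with probability at most $20/d$.

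**Marks in later trees.** Condition on everything except the stretch of the tree of $w$. Let $o$ be its root, and let $d=(x-o)/b+\mathrm{lag}(w)\le3|G|$.

Since $\tau(w',x')\ge x'/b^2$, a collision requires $o<x'\le o+b^2(2d+9)$. Each such mark collides with probability at most $\min(1,20/d)$. The expected weight is thus at most $2b^2(2d+9)\min(1,20/d)\le98b^2$.

**Marks in the same tree.** Let $z$ be the lowest common ancestor of $w$ and $w'$, and let $D$ be its distance to $w$. A collision implies
$$\big|\mathrm{lag}(w)-\mathrm{lag}(w')-(x'-x)/b\big|\le9, \tag{12}$$
and therefore $x'-x\le b(9+2D)$. The marks with $x'-x\le11b$ have total weight at most $24b$. Any other mark can collide only if $D\ge2$.

In that case the child $c$ of $z$ that leads to $w$ is not the last child of $z$. Otherwise we would have $x>\mathit{parent}(w)\ge c>w'\ge x'$.

Let $D_1<D_2<\cdots$ be the distances from $w$ to those ancestors whose child leading to $w$ is not their last child. There are at most $a(w)\le b-1$ of them. Put $D_0=0$ and $d_i=D_i-D_{i-1}$. Each remaining mark that can collide satisfies, for some $i$,
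$$b(9+2D_{i-1})<x'-x\le b(9+2D_i)\qquad\text{and}\qquad D\ge D_i .$$
For a given $i$, these marks have total weight at most $4bd_i$.

The $d_i$ nodes at distances $D_{i-1},\dots,D_i-1$ above $w$ form the beginning of a strand. This strand lies in the subtree of $c$. Its slope thus has coefficient $d_i$ in $\mathrm{lag}(w)$, and does not appear in $\mathrm{lag}(w')$. So (12) has probability at most $20/d_i$, and each $i$ contributes at most $80b$.

The total for the same tree is at most $24b+80b(b-1)\le80b^2$. ∎

### 5.2 Merging layers

The next lemma shows that the memory needs of the layers add up. Any set of nodes is viewed as a forest, with the edges and the sibling order that it inherits.

**Lemma 3.** *Let an ordered forest $F$ be partitioned into layers $F_0,\dots,F_m$, so that the layer index never decreases from a parent to a child. Let $Q\ge1$. Suppose that, for every order of its roots, $F_j$ has a stream schedule with at most $C_j$ steps and peak memory at most $M_j$, in which the nodes of any one step have at most $Q$ children in any one later layer. Then $F$ has a stream schedule with at most $\sum_jC_j$ steps and peak memory at most $\sum_j(M_j+Q)$.*

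*Proof.* Start with a sequence of empty steps, one for each root of $F$, which release these roots in order. We insert the layers $F_0,F_1,\dots$ in turn.

A root of $F_j$ *arrives* at the step of its parent, or at its release step if it is a root of $F$. Order the roots of $F_j$ by arrival. Take the schedule of $F_j$ for this order, without any step that precedes its first release. Insert its steps in order, each as early as possible after the arrival of the roots that it releases. All precedence constraints then hold.

Consider a step $s$ of the final sequence, and let $u$ be the first step of layer $j$ at or after $s$. If there is none, no node of $F_j$ occupies $s$. Otherwise, a node of $F_j$ that occupies $s$ is of one of two kinds:

- it occupies $u$ in the schedule of $F_j$;
- it is a root of $F_j$ that has arrived by $s$, but which the schedule of $F_j$ releases after $u$.

There are at most $M_j$ nodes of the first kind. Let $u_0$ be the arrival step of the last root that the schedule of $F_j$ releases at or before $u$. By the choice of the order, nodes of the second kind do not arrive before $u_0$. Since $u$ was inserted as early as possible, no root of $F_j$ arrives between $u_0$ and $u$. So they all arrive at $u_0$, and there are at most $Q$ of them.

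Finally, delete the initial empty steps, moving each release to the next remaining step. This does not increase the memory. ∎

### 5.3 Algorithm ParSlopes

It remains to turn the average bound of Lemma 2 into a bound on the peak. Let $K=12000$, and call a step *crowded* if its memory exceeds $Kb^2$. By Lemma 2 and Markov's inequality, with probability at least $1/2$, at most $|G|/8$ nodes are processed in crowded steps. We reschedule these nodes with parameter $b/2$.

> **Algorithm 2: ParSlopes$(F,b,m)$**, for $b$ a power of two and $F$ of rank at most $mb$
>
> 1. If $F$ is empty or $b=1$, return the sequential preorder schedule.
> 2. Let $N=|F|/(mb^2)$. Let $F_0$ contain the nodes whose subtree has more than $N$ nodes. For $1\le j\le m$, let $F_j$ contain the other nodes with $(j-1)b\le a(v)<jb$.
> 3. Merge these layers as in Lemma 3, with $Q=b^2$. Once the order of the roots of a non-empty layer $F_j$ is known, schedule it as follows.
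>    - (a) If $j=0$, process one level per step, releasing all roots at the first step.
>    - (b) If $j\ge1$, repeat RandomSlopes$(F_j,b)$ until at most $|F_j|/8$ nodes are processed in crowded steps. Replace each maximal run of crowded steps by ParSlopes$(G,b/2,2)$, where $G$ is the forest processed in this run. The roots of $G$ that have a parent in $F_j$ come first. The others keep their order and take their release steps from the recursive call.
>    - (c) Split each step greedily, so that each new step either processes a single node or processes nodes with at most $b^2$ children in $F$ altogether.

**Lemma 4.** *For a forest $F$ of height $h$ and rank at most $mb$, ParSlopes$(F,b,m)$ returns a stream schedule with at most $h+20|F|/b^2$ steps and peak memory at most $K'mb^2$, where $K'=4K+8$.*

*Proof.* We use induction on $b$. For $b=1$, the claim follows from Lemma 1(i). Let $b\ge2$.

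**Validity.** The set $F_0$ is closed under taking ancestors, and $a$ never decreases from a parent to a child. So the layers are ordered as Lemma 3 requires.

Let $j\ge1$, and let $v$ belong to a tree of $F_j$ with root $o$. The value of $a$ at $v$, computed within $F_j$, is at most $a(v)-a(o)\le b-1$. Hence $F_j$, and each forest $G$ taken from it, has rank at most $b$. The trees of $F_j$ have at most $N$ nodes. Lemma 2 and the induction hypothesis therefore apply.

The children of a node have distinct values of $a$, so at most $b$ of them lie in any one of $F_1,\dots,F_m$. After (c), the condition of Lemma 3 thus holds with $Q=b^2$.

**Memory.** The leaves of $F_0$ have disjoint subtrees in $F$, each with more than $N$ nodes. So $F_0$ has at most $mb^2$ leaves, and hence at most $mb^2$ nodes per level. Its peak memory is at most $2mb^2$.

For $j\ge1$, the steps that are not crowded keep their memory. Consider a node of $F_j$ that occupies a step of the replacement of a run. There are three cases.

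- If its parent in $F_j$ is processed before the run, it occupied the step just before the run.
- If it is itself processed after the run, it occupied the step just after the run.
- Otherwise, it is counted by the recursive schedule.

The steps adjacent to the run are not crowded. So the peak memory of the layer is at most $2Kb^2+2K'(b/2)^2$. By Lemma 3, the total is at most
$$2mb^2+b^2+m\Big(2K+\frac{K'}2+1\Big)b^2\le\Big(2K+4+\frac{K'}2\Big)mb^2=K'mb^2 .$$

**Makespan.** Layer $F_0$ takes at most $h$ steps. A run of $\ell$ crowded steps processes a forest $G$ of height at most $\ell$, so it is replaced by at most $\ell+80|G|/b^2$ steps. These forests contain at most $|F_j|/8$ nodes in total. Layer $F_j$ therefore takes at most $11|F_j|/b^2+7N$ steps before (c).

In (c), any two consecutive parts of a step have more than $b^2$ children together. Splitting thus adds at most $2|F|/b^2$ steps over all layers. Since $mN=|F|/b^2$, the total is at most $h+(11+7+2)|F|/b^2$. ∎

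*Proof of Theorem 3.* Order the tree as in Lemma 1(ii), and let $\rho\le S$ be its rank. Let $b$ be the smallest power of two with $b^2\ge20p/\varepsilon$, and run ParSlopes with $m=\lceil\rho/b\rceil$.

By Lemma 4, the result has at most $h+\varepsilon n/p$ steps and peak memory at most $K'(Sb+b^2)$. Split each step into as few steps of at most $p$ nodes as possible. This adds at most $n/p$ steps and does not increase the memory.

**Complexity.** The recursion has depth at most $\log_2b$, and the calls at a given depth handle disjoint sets of nodes. Each layer needs at most two draws in expectation. All other operations take polynomial time. ∎

Theorem 3 has two direct consequences.

- If $S\le\sqrt p$, then for fixed $\varepsilon$ a memory of $O(p)$ suffices for a $(2+\varepsilon)$-approximation of the makespan. For bounded degree, placing the largest child last in Lemma 1(i) gives $S=O(\log n)$. The same conclusion then holds whenever $p\ge\log^2n$.
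- Let a memory bound $M\ge S^2$ be given. Using $\min(p,M)$ processors gives a peak memory of $O(M)$ and a makespan of $O(\max(h,n/p,n/M))$. This makespan is within a constant factor of the best one achievable with memory $M$.

## 6 Conclusion

In the Pebble Game model, a nearly optimal makespan can always be obtained with a memory of $O(p+S\sqrt p)$, and the exponent $1/2$ in this bound cannot be lowered. When $S\le\sqrt p$, the only cost of parallelism is a constant number of files per processor. When $S$ may be as large as $p^{1/2+\varepsilon}$, some binary trees force a polynomial loss that the average-memory bound does not detect.

These results concern unit weights. The constants are large, and we make no claim about practical performance. The lower bound fixes the exponent of the threshold, but it does not show that $S\sqrt p$ is the exact requirement for every pair $(S,p)$. The best memory ratio when $S$ is much larger than $p$ remains open. The trees of Theorem 1 are also very large, so they do not exclude a bound of $O(p+\log n)$ for binary trees.
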